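# From Gradient Signs to Finite/Fixed-Time Stability: Primal-Dual Flows with Arbitrary Coordinate Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dividing an exponentially stable vector field by a power of its norm gives finite-time convergence, but it requires the exact direction of the field and couples all coordinates through the norm. We ask whether a primal-dual gradient flow still finds a solution when each coordinate follows the sign of its own partial derivative, at a speed that is an arbitrary nondecreasing function of the magnitude. For the ordinary Lagrangian the answer is no, even under exponential stability. For the proximal augmented Lagrangian it is yes under exponential stability, and also for large classes of problems that lack it. The pure sign flow has residual $o(1/t)$ for every smooth convex objective with a polyhedral regularizer or linear constraints. It solves every solvable linear or convex quadratic program in finite time, and its explicit Euler discretization with geometric steps converges linearly to an exact solution. Under a global error bound, fixed-time stability holds whenever each scalar speed law is fixed-time stable on its own.

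## I. Introduction

Continuous-time algorithms can reach a minimizer in finite time. Two basic examples, due to Cortés [1], are

$$\dot x\in-\nabla f(x)/\|\nabla f(x)\|,\tag{1a}$$

$$\dot x\in-\operatorname{sign}(\nabla f(x)).\tag{1b}$$

The first has grown into a general design method [2], [3]. Ozaslan and Jovanović [4] showed that any Lipschitz, globally exponentially stable system $\dot z=F(z)$ becomes finite-time stable when $F$ is multiplied by a suitable function of $\|F\|$. Under a growth condition it becomes fixed-time stable. They applied this to primal-dual flows with a strongly convex objective and a constraint matrix of full row rank. Garg [5] has since studied the same scaling for asymptotically stable systems. All these modifications are changes of time, so they preserve orbits.

The flow (1b) changes the orbits. In return, it needs one bit per coordinate and no global norm. In minimization the change of direction is harmless, because $f$ still decreases. A primal-dual flow has no decreasing objective, and the usual proof that the distance to a saddle point decreases relies on the exact direction. This leads to our question:

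- *Does a primal-dual flow still compute a solution if each coordinate keeps the sign of its partial derivative and distorts the magnitude by its own monotone law, or discards it altogether?*

Exponential stability alone does not settle this, as Section V shows. For the proximal augmented Lagrangian [6] we prove the following, for every value of the penalty parameter.

1. If the nonsmooth term is polyhedral or the coupling matrix has full row rank, the residual tends to zero for all speed laws, with no growth condition on the objective. For the sign flow it is $o(1/t)$.
2. Under an error bound, the settling time is controlled by the sum of the settling times of the scalar laws. This covers degenerate linear programs. It also lets each coordinate of the flows in [4] choose its own gains and exponents.
3. Under an error bound, sign descent-ascent with slowly decaying geometric steps converges linearly to an exact solution. The steps need only add up to more than the settling time of the flow.

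The closest work we know is that of Shi, Xu, Cao, and Yu [7]. They insert nonsmooth sign-preserving functions into augmented primal-dual dynamics and give sufficient conditions for finite-time convergence that require neither full row rank nor strict convexity. The idea of using such dynamics is therefore not new. To our knowledge, arbitrary heterogeneous laws, the rate without a growth condition, the fixed-time bound, and the discrete-time result have not been treated. Other finite-time flows for linear programs use a sufficiently large exact penalty [8] or projections onto cones of feasible directions [9]. The distributed fixed-time method in [10] estimates network-wide quantities, which is unnecessary here. The unmodified flow with polyhedral terms is analyzed in [11].

Several of our tools are borrowed. Using a function of the vector field as an energy is Krasovskii's method, applied to primal-dual flows in [12]; nonquadratic versions appear in dual-space preconditioning [13]. Primal-dual cross terms appear in [14], and our verification of error bounds follows [15]. Geometric steps are classical for subgradient methods [16], as are rescaling arguments for sampled sliding modes [17]. The main new ingredient is a substitute for the objective function, built from the value function of a linearized problem, that works for all speed laws at once.

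Section II introduces the dynamics and Section III contains the main results. Section IV applies them to three problem classes, Section V tests the hypotheses on examples, and Section VI concludes.

## II. Problem formulation and background

Consider

$$\operatorname*{minimize}_x\ f(x)+g(Tx),\tag{2}$$

where $f:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, the function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $T\in\mathbb R^{d\times n}$. Unmarked norms are Euclidean.

### A. The primal-dual field

Let $\mathcal M_{\mu g}$ be the Moreau envelope of $g$ with parameter $\mu>0$. The proximal augmented Lagrangian is

$$\mathcal L(x,y)=f(x)+\mathcal M_{\mu g}(Tx+\mu y)-\tfrac\mu2\|y\|^2 .$$

For $z=(x,y)\in\mathbb R^N$, $N=n+d$, we write

$$a=\nabla f(x),\quad w=\nabla\mathcal M_{\mu g}(Tx+\mu y),\quad u=a+T^Tw,\quad v=\mu(y-w).$$

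The map $G(z):=(u,v)=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is globally Lipschitz, with a constant that we denote by $\ell$. The original primal-dual flow is

$$\dot z=-G(z).\tag{3}$$

Since $\operatorname{prox}_{\mu g}(Tx+\mu y)=Tx+v$, we have

$$w\in\partial g(Tx+v),\qquad \mathcal L(z)=f(x)+g(Tx+v)-\langle v,y\rangle+\tfrac1{2\mu}\|v\|^2.\tag{4}$$

Let $\Delta$ denote the increment of a quantity from $z$ to $z'$. Using $y=w+v/\mu$, cocoercivity of $\nabla f$, and monotonicity of $\partial g$, we obtain

$$\begin{aligned}\langle\Delta G,\Delta z\rangle&=\langle\Delta a,\Delta x\rangle+\langle\Delta w,T\Delta x+\Delta v\rangle+\tfrac1\mu\|\Delta v\|^2\\&\ge\tfrac1L\|\Delta a\|^2+\tfrac1\mu\|\Delta v\|^2 .\end{aligned}\tag{5}$$

The set $\mathcal Z=G^{-1}(0)$ of saddle points is assumed nonempty, and $\operatorname{dist}(z)$ is the distance from $z$ to $\mathcal Z$. At each $z^\star\in\mathcal Z$, the Lagrangian equals the optimal value $\mathcal L^\star=f(x^\star)+g(Tx^\star)$. By (5), $a^\star=\nabla f(x^\star)$ is the same for all saddle points.

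### B. Speed laws

A *speed law* is a nondecreasing function $\psi_i:(0,\infty)\to(0,\infty)$. Given one law per coordinate, set

$$\phi_i(s)=\int_0^{|s|}\psi_i,\qquad\Phi(\xi)=\sum_{i=1}^N\phi_i(\xi_i).$$

We study

$$\dot z\in-\partial\Phi(G(z)).\tag{6}$$

This is the system $\dot z_i=-\psi_i(|G_i(z)|)\operatorname{sign}G_i(z)$ with its jumps filled in. The choice $\psi_i(s)=s$ gives (3), and $\psi_i\equiv1$ gives the *sign flow*, for which $\Phi=\|\cdot\|_1$. Solutions are locally absolutely continuous and need not be unique. Our results hold for all of them.

The laws enter our estimates through two nondecreasing functions,

$$r(e)=\max\{\|\xi\|^2:\Phi(\xi)\le e\},$$

$$\Theta(E)=\int_0^\infty\frac{r(\min\{e,E\})}{e^2}\,de=\frac{r(E)}E+\int_0^E\frac{r(e)}{e^2}\,de .$$

Note that $r(e)\to0$ as $e\to0$. For the sign flow, $r(e)=e^2$ and $\Theta(E)=2E$.

### C. Stability notions and error bounds

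The *settling time* $\tau(z_0)$ is the least time after which every solution of (6) starting at $z_0$ stays in $\mathcal Z$. Following [18], [19], we call $\mathcal Z$ *globally finite-time stable* if it is Lyapunov stable and $\tau$ is finite everywhere. It is *globally fixed-time stable* if, in addition, $\tau$ is bounded.

We say that the *error bound* holds, with $\kappa>0$ and $\delta\in(0,\infty]$, if

$$\operatorname{dist}(z)\le\kappa\|G(z)\|\quad\text{whenever }\|G(z)\|\le\delta.\tag{7}$$

A function is *polyhedral* if its epigraph is a polyhedron. We use two classical facts.

**Lemma 1** ([20, Thm. 10.5]). *For each matrix $A$ there is a constant $H_A$, independent of $p,b,b'$, with the following property. If $\min\{p^T\xi:A\xi\le b\}$ and $\min\{p^T\xi:A\xi\le b'\}$ are both finite, then every minimizer of the first problem is within $H_A\|b-b'\|$ of a minimizer of the second.*

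**Lemma 2** ([21]). *Let $R$ be a continuous piecewise affine map that has a zero. There are $C,\varepsilon>0$ such that the distance from $z$ to $R^{-1}(0)$ is at most $C\|R(z)\|$ whenever $\|R(z)\|\le\varepsilon$.*

If $R$ is affine, Lemma 2 holds with $\varepsilon=\infty$ by linear algebra.

## III. Main results

**Assumption 1.** At least one of the following holds:

- (i) $g$ is polyhedral;
- (ii) $T$ has full row rank;
- (iii) the flow (3) is globally exponentially stable, that is, $\|z(t)-z^\star\|\le Me^{-\rho t}\|z(0)-z^\star\|$ for all solutions.

The analysis uses two functions. The first is the energy $E(t)=\Phi(G(z(t)))$, which never increases but may stay constant away from $\mathcal Z$. The second is a function $W$ that must decrease whenever the energy stalls. We write $z_0=z(0)$ and $E_0=E(0)$.

**Lemma 3.** *Solutions of (6) exist from every initial point and extend to $[0,\infty)$. For almost every $t$,*

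$$-\dot E=\langle\dot G,\dot z\rangle\ge0,\qquad\langle G,\dot z\rangle\le-E.\tag{8}$$

*In case (iii), the error bound holds with $\delta=\infty$ and $\kappa=\kappa_0:=2\ln(2M)/\rho$.*

*Proof.* The right-hand side of (6) is upper semicontinuous with nonempty compact convex values. Hence local solutions exist [22], and they are locally Lipschitz.

Fix a time $t$ at which $z$, $G$, $E$ are differentiable and $\xi=-\dot z(t)\in\partial\Phi(G(z(t)))$. The function $s\mapsto E(s)-\langle\xi,G(z(s))\rangle$ is minimized at $s=t$. Thus $\dot E=-\langle\dot z,\dot G\rangle$, which is nonpositive by (5). The subgradient inequality $0=\Phi(0)\ge E-\langle\xi,G\rangle$ gives the second part of (8). Since $E\le E_0$, both $G$ and $\dot z$ stay bounded, so solutions are global.

In particular, $\|G\|$ does not increase along (3). In case (iii), with $t_1=\ln(2M)/\rho$, the solution of (3) therefore satisfies

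$$\tfrac12\|z_0-z^\star\|\le\|z(t_1)-z_0\|\le t_1\|G(z_0)\|.\qquad\blacksquare$$

**Lemma 4.** *Under Assumption 1, there are a function $W:\mathbb R^N\to\mathbb R$ and constants $K,c_1,c_2,c_3$ such that, for all $z,z'$,*

$$\Delta W\le\langle G(z),\Delta z\rangle+K\|G(z)\|\,\langle\Delta G,\Delta z\rangle^{1/2}+c_3\|\Delta z\|^2,\tag{9a}$$

$$-c_1\|G(z)\|^2\le W(z)\le c_2\|G(z)\|\operatorname{dist}(z).\tag{9b}$$

*In cases (i) and (ii), there is a constant $H$, depending only on $g$ and $T$, for which one can take*

$$K=2H\sqrt{L+\mu},\qquad c_1=\tfrac12H(1+LH),\qquad c_2=2(1+LH).$$

*In case (iii), one can take $K=2\kappa_0\sqrt\mu$, $c_1=\kappa_0$, and $c_2=2$.*

Inequality (9a) says that $W$ acts as a potential for $G$, up to an error controlled by the dissipated energy. We construct $W$ at the end of this section.

**Theorem 1.** *Let Assumption 1 hold. For arbitrary speed laws, every solution of (6) satisfies $G(z(t))\to0$ and*

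$$tE(t)\le\int_0^\infty E\le2c_2\|G(z_0)\|\operatorname{dist}(z_0)+2c_1r(E_0)+K^2\int_0^{E_0}\frac{r(e)}e\,de.\tag{10}$$

*In particular, along the sign flow, $\|G(z(t))\|_1$ is nonincreasing, integrable, and $o(1/t)$.*

*Proof.* Applying (9a) in both directions shows that $W$ is locally Lipschitz. Apply it to $z(t)$ and $z(t+h)$, divide by $h$, and let $h\downarrow0$. By (8) and Young's inequality, for almost every $t$ with $E(t)>0$,

$$\dot W\le-E+K\sqrt{r(E)\,|\dot E|}\le-\frac E2+\frac{K^2}2\,\frac{r(E)}E\,|\dot E|.\tag{11}$$

Since $E$ is monotone, integration gives

$$\int_0^tE\le2W(z_0)-2W(z(t))+K^2\int_{E(t)}^{E_0}\frac{r(e)}e\,de$$

as long as $E(t)>0$. Together with (9b), this proves (10).

If $E$ had a positive limit, the right-hand side of the last inequality would stay bounded above while the left-hand side diverged. Hence $E\to0$, and so $G\to0$. For the sign flow the bound (10) is finite, and a nonincreasing integrable function is $o(1/t)$. $\blacksquare$

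**Theorem 2.** *Let Assumption 1 and the error bound (7) hold, and suppose $\int_0^1ds/\psi_i(s)<\infty$ for every $i$. Then $\mathcal Z$ is globally finite-time stable for (6). With $C_0=K^2+2c_1+2c_2\kappa$,*

$$\tau(z_0)\le C_0\Theta(E_0)\le8C_0\sum_{i=1}^N\int_0^{\phi_i^{-1}(E_0)}\frac{ds}{\psi_i(s)}\quad\text{whenever }r(E_0)\le\delta^2,\tag{12}$$

*where $\phi_i^{-1}$ is the inverse of $\phi_i$ on $[0,\infty)$. If $\delta=\infty$ and $\int_0^\infty ds/\psi_i(s)<\infty$ for every $i$, then $\mathcal Z$ is globally fixed-time stable.*

*Proof.* We first bound $\Theta$. We have $r(e)\le\sum_i\phi_i^{-1}(e)^2$ and

$$\phi_i^{-1}(\min\{e,E\})^2=\int_0^{\phi_i^{-1}(E)}2s\,\mathbf 1\{\phi_i(s)\le e\}\,ds.$$

Tonelli's theorem and the inequality $\phi_i(s)\ge\frac s2\psi_i(\frac s2)$ give

$$\Theta(E)\le\sum_i\int_0^{\phi_i^{-1}(E)}\frac{2s}{\phi_i(s)}\,ds\le8\sum_i\int_0^{\phi_i^{-1}(E)}\frac{ds}{\psi_i(s)}<\infty.$$

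Now suppose $r(E_0)\le\delta^2$. Then (7) applies along the whole solution, and (9b) yields

$$-c_1\|G\|^2\le W\le c_2\kappa\|G\|^2.\tag{13}$$

While $E>0$, inequalities (11) and (13) imply

$$\frac d{dt}\frac WE=\frac{\dot W}E+\frac{W|\dot E|}{E^2}\le-\frac12+\Big(\frac{K^2}2+c_2\kappa\Big)\frac{r(E)}{E^2}\,|\dot E|.$$

Consequently, if $E(t)>0$,

$$\frac t2\le c_2\kappa\frac{r(E_0)}{E_0}+c_1\frac{r(E(t))}{E(t)}+\Big(\frac{K^2}2+c_2\kappa\Big)\int_0^{E_0}\frac{r(e)}{e^2}\,de\le\frac{C_0}2\Theta(E_0).$$

Here we used $r(E(t))/E(t)\le\Theta(E(t))\le\Theta(E_0)$. Once $E$ vanishes it remains zero, so (12) follows. Lyapunov stability follows from $\operatorname{dist}(z(t))\le\kappa\sqrt{r(E_0)}$ and $\|G(z_0)\|\le\ell\operatorname{dist}(z_0)$.

For arbitrary $z_0$, the last integral in (10) is at most $E_0\Theta(E_0)<\infty$. Thus all solutions from $z_0$ satisfy $r(E(t))\le\delta^2$ after a common finite time, and (12) applies from then on. The fixed-time statement is immediate from (12). $\blacksquare$

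*Remark 1.* The integrals in (12) are settling times of the scalar systems $\dot s=-\psi_i(s)$. No relation among the different laws is required, and the algorithm uses none of the constants in Lemma 4.

We next consider the iteration

$$z_{k+1}=z_k-S(1-q)q^k\operatorname{sign}G(z_k),\qquad0<q<1,\tag{14}$$

where $\operatorname{sign}0$ may be any number in $[-1,1]$. The steps sum to $S$, so the iterates always converge. The issue is whether their limit is a solution.

**Theorem 3.** *Let Assumption 1 and the error bound (7) hold, and let $\tau(z_0)$ be the settling time of the sign flow. For every $S>\tau(z_0)$ there is $q_0<1$ such that, for all $q\in(q_0,1)$, the iterates (14) converge to a point $z_\infty\in\mathcal Z$ and*

$$\|z_k-z_\infty\|_\infty\le Sq^k.$$

*Proof.* The rate follows by summing the steps, so it remains to show that $z_\infty\in\mathcal Z$. Call a Lipschitz path an *$\varepsilon$-solution* if, almost everywhere,

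$$\|\dot z\|_\infty\le1,\qquad\langle G(z),-\dot z\rangle\ge\|G(z)\|_1-\varepsilon.\tag{15}$$

The $0$-solutions are exactly the solutions of the sign flow. In integrated form, (15) is preserved when the paths and the values of $G$ along them converge uniformly, because the derivatives then converge weakly.

*Step 1: approximate solutions contract near $\mathcal Z$.* Set $\tau_1=2C_0\sqrt N\ell+1$, and choose $\varrho_0>0$ with $\ell(1+\sqrt N\tau_1)\varrho_0\le\delta$. We claim that there is $\varepsilon_0>0$ such that, for each $\varrho\in(0,\varrho_0]$, every $\varepsilon_0\varrho$-solution on $[0,\tau_1\varrho]$ satisfies

$$\operatorname{dist}(z(0))\le\varrho\ \Longrightarrow\ \operatorname{dist}(z(\tau_1\varrho))\le\varrho/2.\tag{16}$$

Suppose not. Take counterexamples $z^j$ that are $\varepsilon_j\varrho_j$-solutions, with $\varepsilon_j\to0$ and $\varrho_j\le\varrho_0$. Along them, $\|G\|\le\ell(1+\sqrt N\tau_1)\varrho_j\le\delta$, so (7) and (13) hold. On $[0,\tau_1]$ define

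$$\hat z_j(t)=\frac{z^j(\varrho_jt)-z^j(0)}{\varrho_j},\quad\hat G_j(t)=\frac{G(z^j(\varrho_jt))}{\varrho_j},\quad\hat W_j(t)=\frac{W(z^j(\varrho_jt))}{\varrho_j^2}.$$

These functions are uniformly bounded and uniformly Lipschitz; for $\hat W_j$ this follows from (13) and (9a). A subsequence converges uniformly to a triple $(\hat z,\hat G,\hat W)$.

The inequalities (9a), (13), and $\langle\Delta G,\Delta z\rangle\ge0$ are homogeneous of degree two, so the limit triple satisfies them. It also satisfies (15) with $\varepsilon=0$. The derivations of (8), (11), and the first bound in (12) used only these relations along the path. Hence $\hat G$ vanishes after time

$$2C_0\|\hat G(0)\|_1\le2C_0\sqrt N\ell<\tau_1.$$

But the failure of (16), together with (7), gives $\kappa\|\hat G_j(\tau_1)\|\ge1/2$ for all $j$. This contradiction proves the claim.

*Step 2: iteration of the contraction.* Let $\zeta:[0,S)\to\mathbb R^N$ interpolate the iterates linearly at the times $t_k=S(1-q^k)$. For $t\in[t_k,t_{k+1}]$,

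$$\|G(\zeta(t))-G(z_k)\|_1\le N\ell(t_{k+1}-t_k)\le N\ell\,\frac{1-q}q\,(S-t).$$

So on $[t,S)$ the path $\zeta$ is a $\beta(S-t)$-solution, where $\beta=2N\ell(1-q)/q$.

Put $\gamma=\min\{\varrho_0/S,\,1/(2\tau_1)\}$, and take $q$ so close to one that $\beta\le\varepsilon_0\gamma$. Call $t$ *good* if $\operatorname{dist}(\zeta(t))\le\gamma(S-t)$. If $t$ is good, apply (16) with $\varrho=\gamma(S-t)$. The time $t'=t+\tau_1\varrho$ satisfies

$$S-t'=(1-\gamma\tau_1)(S-t)\ge(S-t)/2,$$

so it is good as well. One good time therefore yields good times tending to $S$, which forces $z_\infty\in\mathcal Z$.

*Step 3: existence of a good time.* The time $t_*=\tau(z_0)$ is good for all $q$ close enough to one. Otherwise, a sequence of interpolants with $q\to1$ would converge to a solution of the sign flow from $z_0$ with $\operatorname{dist}(z(t_*))\ge\gamma(S-t_*)>0$. This contradicts the definition of $\tau(z_0)$. $\blacksquare$

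*Remark 2.* The threshold $q_0$ comes from a compactness argument and is not explicit. Theorem 3 gives linear convergence on each instance, but no bound on the iteration count in terms of the problem size.

It remains to construct $W$. On the set $\mathcal V=\operatorname{dom}g-\operatorname{ran}T$, which contains $0$ and every value of $v$, consider the value function of the linearized problem,

$$\theta(a,v)=\inf_\xi\ \{\langle a,\xi\rangle+g(T\xi+v)\}.$$

Let $\mathcal A=\{a:\theta(a,0)>-\infty\}$. This set contains $a^\star$. In the next lemma, $a$ and $v$ are free variables.

**Lemma 5.** *In cases (i) and (ii), there are a constant $H$ and a function $P:\mathbb R^n\times\mathcal V\to\mathbb R$ with $P(\cdot,0)=0$ such that $\theta(a,v)=\theta(a,0)+P(a,v)$ for $a\in\mathcal A$, and*

$$|P(a,v)-P(a,v')-P(a',v)+P(a',v')|\le H\|a-a'\|\,\|v-v'\|\tag{17}$$

*for all $a,a'\in\mathbb R^n$ and $v,v'\in\mathcal V$.*

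*Proof.* In case (ii), $T\xi+v=T(\xi+T^\dagger v)$, where $T^\dagger$ is the pseudoinverse. Take $P(a,v)=-\langle a,T^\dagger v\rangle$ and $H=\|T^\dagger\|$.

In case (i), $\theta(a,v)$ is the value of the linear program

$$\min_{\xi,s}\ \{\langle a,\xi\rangle+s:(T\xi+v,s)\in\operatorname{epi}g\}.$$

Its constraint matrix is fixed, its right-hand side is affine in $v$, and it is feasible for $v\in\mathcal V$. Its value is finite exactly when its dual is feasible. That condition does not involve $v$ and describes a polyhedron of vectors $a$, which is therefore $\mathcal A$. By Lemma 1, there is $H$ such that each optimal $\xi$ for $(a,v)\in\mathcal A\times\mathcal V$ is within $H\|v-v'\|$ of an optimal $\xi'$ for $(a,v')$.

Let $a,a'\in\mathcal A$ and $a_t=a+t(a'-a)$. The function $t\mapsto\theta(a_t,v)$ is continuous and piecewise affine on $[0,1]$. Wherever it is differentiable, its derivative equals $\langle a'-a,\xi\rangle$ for every optimal $\xi$. The same holds for $v'$, so the two derivatives differ by at most $H\|a-a'\|\|v-v'\|$ almost everywhere. Integration gives (17) on $\mathcal A$, with $\theta$ in place of $P$.

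Finally, set $P(a,v)=\theta(\Pi a,v)-\theta(\Pi a,0)$, where $\Pi$ is the projection onto $\mathcal A$. Since $\Pi$ is nonexpansive, (17) holds everywhere. $\blacksquare$

*Proof of Lemma 4.* All terms $O(\|\Delta z\|^2)$ below are uniform in $z,z'$, because $G$ and $\nabla f$ are globally Lipschitz. We have

$$\Delta\mathcal L=\langle u,\Delta x\rangle-\langle v,\Delta y\rangle+O(\|\Delta z\|^2).\tag{18}$$

For each $z^\star\in\mathcal Z$, convexity in $x$, concavity in $y$, and the inequalities $\mathcal L(x^\star,y)\le\mathcal L^\star\le\mathcal L(x,y^\star)$ give

$$-\langle v,y-y^\star\rangle\le\mathcal L(z)-\mathcal L^\star\le\langle u,x-x^\star\rangle.\tag{19}$$

*Case (iii).* Let $W=\mathcal L-\mathcal L^\star+2\langle v,y-y^\star\rangle$. By (18),

$$\Delta W=\langle G,\Delta z\rangle+2\langle\Delta v,y-y^\star\rangle+O(\|\Delta z\|^2).$$

Since $\|y-y^\star\|\le\kappa_0\|G\|$, inequality (9a) follows from (5), and (9b) follows from (19).

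*Cases (i) and (ii).* Define

$$\Gamma(z)=\langle v,y\rangle-\tfrac1{2\mu}\|v\|^2-P(a,v),\qquad W=\mathcal L-\mathcal L^\star+2\Gamma.$$

Recall that $a-u=-T^Tw$ and $w\in\partial g(Tx+v)$. For all $\xi$ and all $v'\in\mathcal V$, it follows that

$$\langle a-u,\xi\rangle+g(T\xi+v')\ge\langle a-u,x\rangle+g(Tx+v)+\langle w,v'-v\rangle.$$

Thus $a-u\in\mathcal A$, the point $x$ attains $\theta(a-u,v)$, and $P(a-u,v')-P(a-u,v)\ge\langle w,v'-v\rangle$. Using (17) to replace $a-u$ by $a$, we obtain

$$P(a,v')-P(a,v)\ge\langle w,v'-v\rangle-H\|u\|\,\|v'-v\|.\tag{20}$$

*The increment bound.* Since $w=y-v/\mu$,

$$\Delta\big(\langle v,y\rangle-\tfrac1{2\mu}\|v\|^2\big)=\langle v,\Delta y\rangle+\langle w,\Delta v\rangle+O(\|\Delta z\|^2).$$

Also, (17) and $P(\cdot,0)=0$ give $P(a',v')-P(a,v')\ge-H\|\Delta a\|\|v'\|$. We combine these two relations with (20). The terms $\langle w,\Delta v\rangle$ cancel, leaving

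$$\Delta\Gamma\le\langle v,\Delta y\rangle+H\big(\|v\|\|\Delta a\|+\|u\|\|\Delta v\|\big)+O(\|\Delta z\|^2).$$

By the Cauchy–Schwarz inequality and (5), the bracket is at most $\sqrt{L+\mu}\,\|G\|\langle\Delta G,\Delta z\rangle^{1/2}$. Adding twice this inequality to (18) proves (9a).

*The lower bound.* Inequality (20) with $v'=0$ gives

$$\Gamma\ge-H\|u\|\|v\|\ge-\tfrac H2\|G\|^2.$$

By (4), $\mathcal L+\Gamma=f(x)+g(Tx+v)-P(a,v)$. Smoothness and convexity of $f$, and the fact that $x^\star$ attains $\theta(a^\star,0)$, give

$$f(x)\ge f(x^\star)+\langle a^\star,x-x^\star\rangle+\tfrac1{2L}\|a-a^\star\|^2,$$

$$\langle a^\star,x\rangle+g(Tx+v)\ge\theta(a^\star,v)=\langle a^\star,x^\star\rangle+g(Tx^\star)+P(a^\star,v).$$

Adding these and using (17), we find

$$\mathcal L-\mathcal L^\star+\Gamma\ge\tfrac1{2L}\|a-a^\star\|^2-H\|a-a^\star\|\|v\|\ge-\tfrac12LH^2\|v\|^2.$$

Together with the bound on $\Gamma$, this gives $W\ge-c_1\|G\|^2$.

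*The upper bound.* Let $z^\star$ be the saddle point nearest to $z$. Inequality (20) at $z^\star$ reads $P(a^\star,v)\ge\langle y^\star,v\rangle$. By (17),

$$\Gamma\le\langle v,y-y^\star\rangle+HL\|v\|\|x-x^\star\|.$$

With (19), this gives $W\le2(1+LH)\|G\|\operatorname{dist}(z)$. $\blacksquare$

To summarize, one function $W$, independent of the speed laws, yields the sublinear rate, the settling time, and the exactness of the discrete limit.

## IV. Application to optimization

We now verify the error bound for three classes of problems.

### A. Exponentially stable flows

Let each coordinate apply the scaling of [4] to its own residual, with its own parameters:

$$\psi_i(s)=\eta_{1i}\,s^{1-\lambda_{1i}}+\eta_{2i}\,s^{1+\lambda_{2i}},\qquad\eta_{1i},\eta_{2i},\lambda_{2i}>0,\quad\lambda_{1i}\in(0,1].\tag{21}$$

**Corollary 1.** *If (3) is globally exponentially stable, then its equilibrium is globally fixed-time stable for (6) with the laws (21), and*

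$$\sup_{z_0}\tau(z_0)\le16\kappa_0(2\mu\kappa_0+3)\sum_{i=1}^N\Big(\frac1{\eta_{1i}\lambda_{1i}}+\frac1{\eta_{2i}\lambda_{2i}}\Big).$$

*Proof.* By Lemmas 3 and 4, Theorem 2 applies with $\delta=\infty$ and $C_0=4\mu\kappa_0^2+6\kappa_0$. Split each integral $\int_0^\infty ds/\psi_i$ at $s=1$. $\blacksquare$

This covers both corollaries of [4], whose hypotheses imply global exponential stability [14], [23]. The generalized Lagrangian used there for $Ax\le b$ is $\mathcal L$ with $T=A$, with $g$ the indicator of $\{s\le b\}$, and with $\mu$ replaced by $1/\mu$.

### B. Linear, quadratic, and polyhedral composite problems

**Corollary 2.** *Let $g$ be polyhedral and $f(x)=h(Bx)+p^Tx$, where $h$ is strongly convex with a Lipschitz gradient and the matrices $B,T$ are arbitrary. If (2) has a minimizer, then (7) holds for some $\delta>0$. Hence the sign flow reaches $\mathcal Z$ in finite time from every initial point, as does (6) for any laws with $\int_0^1ds/\psi_i<\infty$, and Theorem 3 applies.*

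*Proof.* A saddle point exists by the polyhedral chain rule [24, Thm. 23.9]. Fix one, and define

$$R(z)=\big(a^\star+T^Tw,\ v,\ B(x-x^\star)\big).$$

This map is piecewise affine, because $\operatorname{prox}_{\mu g}$ is. Below, $C$ denotes constants independent of $z$.

Let $m$ be the strong convexity modulus of $h$. Since $a-a^\star\in\operatorname{ran}B^T$, we have $m\|B(x-x^\star)\|^2\le\langle a-a^\star,B^\dagger B(x-x^\star)\rangle$. In particular,

$$\|B(x-x^\star)\|\le C\big(\|a-a^\star\|+\|v\|\big).\tag{22}$$

Conversely, $B(x-x^\star)=0$ implies $a=a^\star$. Therefore $R^{-1}(0)=\mathcal Z$. By (22), and by (5) applied to $z$ and its nearest saddle point,

$$\|R(z)\|\le C\big(\|G(z)\|+\|a-a^\star\|\big)\le C\Big(\|G(z)\|+\sqrt{L\|G(z)\|\operatorname{dist}(z)}\Big).$$

Lemma 2 and the Lipschitz continuity of $R$ provide $\varepsilon>0$ such that $\operatorname{dist}(z)\le C\|R(z)\|$ whenever $\operatorname{dist}(z)\le\varepsilon$. Solving the resulting quadratic inequality gives $\operatorname{dist}(z)\le\kappa\|G(z)\|$ for these $z$.

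Now let $\operatorname{dist}(z)>\varepsilon$, and run (3) from $z$. The solution is bounded by (5), and its residual decreases to zero by Theorem 1. It thus approaches $\mathcal Z$ and passes through a point at distance exactly $\varepsilon$. This forces $\|G(z)\|\ge\varepsilon/\kappa$, so (7) holds with $\delta=\varepsilon/(2\kappa)$. $\blacksquare$

*Remark 3.* Corollary 2 includes all solvable linear and convex quadratic programs, and the lasso and fused lasso with arbitrary data matrices. The primal and dual solution sets may be unbounded, and the constraints may be redundant.

### C. Equality constraints and distributed optimization

**Corollary 3.** *Let $g$ be the indicator of $\{b\}$, with $b\in\operatorname{ran}T$, and let $f$ be strongly convex on the set $\{Tx=b\}$. Then $\mathcal Z$ is globally fixed-time stable for (6) with the laws (21), whatever the rank of $T$.*

*Proof.* A saddle point exists as before, and here $v=b-Tx$. Let $\bar x$ be the projection of $x$ onto the feasible set, and let $m$ be the strong convexity modulus of $f$ on that set. Then

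$$\|x-\bar x\|\le\|T^\dagger\|\|v\|,\qquad m\|\bar x-x^\star\|\le\|a-a^\star\|+L\|x-\bar x\|.$$

Thus (22) holds with $B=I$. The map $R$ in the preceding proof is now affine, so that proof gives (7) with $\delta=\infty$. Theorem 2 applies. $\blacksquare$

For example, let the nodes of a connected undirected graph hold convex costs $f_i$ with Lipschitz gradients and a strongly convex sum. Impose $x_i=x_j$ on each edge, with multipliers $y_{ij}=-y_{ji}$. Then (6) reads

$$\dot x_i=-\Psi_i\Big(\nabla f_i(x_i)+\sum_{j\sim i}\big(y_{ij}+\tfrac1\mu(x_i-x_j)\big)\Big),\qquad\dot y_{ij}=\Psi_{ij}(x_i-x_j),$$

where $\Psi_i$ and $\Psi_{ij}=\Psi_{ji}$ apply odd extensions of laws (21) entrywise. With all exponents $\lambda_1<1$, this is a continuous first-order algorithm that uses only neighbor communication. It reaches the optimum in fixed time from any initialization, and each node and edge may choose its parameters independently.

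## V. Examples

*1) The augmentation cannot be dropped.* Fix $\lambda\in(0,1]$, let $c=2^{(1-\lambda)/\lambda}$, and consider the ordinary Lagrangian

$$\tfrac12(cx_1-x_2)^2+y_1x_1+2y_2x_2.$$

Its primal-dual flow is linear and satisfies $\frac d{dt}\frac12\|z\|^2=-(cx_1-x_2)^2$. Along a solution with $x_2\equiv cx_1$, the variables $x_1$ and $x_2$ oscillate with frequencies $1$ and $2$, so $z\equiv0$. By LaSalle's principle and linearity, the flow is globally exponentially stable.

Now use $\psi_i(s)=s^{1-\lambda}$ in every coordinate. The planar system

$$\dot x_1=-|y_1|^{1-\lambda}\operatorname{sign}y_1,\qquad\dot y_1=|x_1|^{1-\lambda}\operatorname{sign}x_1$$

has periodic solutions on the level curves of $|x_1|^{2-\lambda}+|y_1|^{2-\lambda}$. Since $(2c)^{1-\lambda}=c$, setting $(x_2,y_2)=c(x_1,y_1)$ turns each of them into a solution of the full modified system. That system therefore has periodic orbits of every amplitude. The case $\lambda=1$ is the sign flow.

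*2) The integral conditions are necessary.* For $f(x)=\frac12\|x\|^2$, $g=0$, and $\mu=1$, we have $G(z)=z$. The coordinates decouple, and

$$\tau(z_0)=\max_i\int_0^{|z_{0,i}|}\frac{ds}{\psi_i(s)}.$$

Neither integral condition in Theorem 2 can be weakened.

*3) Finite time cannot be improved to fixed time in Corollary 2.* Minimize $x^2/2$ subject to $x\le1$ and $-x\le1$. At $x=0$, $y=(s,s)$ with $s\ge1/\mu$, we have $G=(0,1,1)$, while the distance to $\mathcal Z=\{0\}$ is $\sqrt2s$. By Lemma 3 the speed is bounded independently of $s$. The settling time is therefore unbounded for every choice of laws. Lemma 3 also shows that (3) is not globally exponentially stable here, so the theorems of [4] do not apply to this problem.

*4) The dependence on the penalty parameter has the right order.* For $f=0$ and the scalar constraint $x=0$, we have $G=(y+x/\mu,-x)$. Along the sign flow, $\dot E=-\dot x^2/\mu$.

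If $\mu>1$, there is no sliding on $\{u=0\}$ away from the origin, so $\tau=\mu E_0$. If $\mu\le1$, the sliding solution that starts on $\{u=0\}$ takes time $E_0/\mu$. With $H=1$, $\kappa=1+1/\mu$, and $L\downarrow0$, the bound (12) becomes

$$\tau\le(8\mu+10+8/\mu)E_0,$$

which is within an absolute constant factor of both values.

## VI. Conclusion

For the proximal augmented Lagrangian under Assumption 1, the signs of the partial derivatives suffice to drive the primal-dual residual to zero, and any monotone use of their magnitudes does so too. Under an error bound, finite-time stability of the scalar laws carries over to the coupled dynamics. Fixed-time stability carries over when the bound is global. In particular, sign descent-ascent solves every solvable linear or convex quadratic program, in finite time as a flow and at a linear rate as an iteration.

Two questions remain open. One is an explicit estimate of $q_0$ in Theorem 3. The other is whether the residual still tends to zero when none of the three conditions in Assumption 1 holds.
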